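\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf T}
\newcommand{\I}{\mathrm I}
\newcommand{\R}{\mathbb R}
\newcommand{\pto}{\stackrel{\mathrm P}{\longrightarrow}}
\newcommand{\dto}{\stackrel{\mathrm d}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of asymptotic normality of the total least squares
estimator in the multivariate model $AX=B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kukush and
Tsaregorodtsev on the total least squares estimator in the functional
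errors-in-variables model $AX\approx B$: the estimator is asymptotically
normal, and for symmetric errors its limit law has a nonsingular covariance
structure. We write the estimator as a ratio of two blocks of a spectral
truncation of the noise-corrected moment matrix. Existence, consistency, and
the limit law are all read off from this one formula, with no expansion and no
perturbation theory for eigenvectors. Four moments of the errors suffice.
\end{abstract}

\section{Introduction}

Total least squares (TLS) is the standard way to fit a linear relation
$AX\approx B$ when both matrices carry uncorrelated errors of the same
variance \cite{gvl,vhv}. We are interested in the limit law of the TLS
estimator $\hat X$ as the number $m$ of rows tends to infinity, the true input
matrix being nonrandom.

For a single response, asymptotic normality is treated by Gallo \cite{gal}
and, for mixing errors, by Pe\v{s}ta \cite{pes}. For a matrix parameter, Kukush
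and Tsaregorodtsev \cite[Theorem~8]{kt} described the Gaussian limit and
stated that its covariance structure is nonsingular if the errors are
symmetric. They take consistency from \cite{kvh}, differentiate the cost
function, and apply Taylor's formula to the resulting estimating equation. In
\cite{kt2} they replaced symmetry by the vanishing of third moments, and
\cite{tsa} carries the method over to a weighted estimator.

The work closest to ours is the earlier paper of Gleser \cite{gle}, which
obtains multivariate asymptotic normality by a spectral argument, the shortest
one known to us. There the estimator is expressed through blocks of an
eigenvector matrix. The limit behavior of the eigenvectors gives consistency,
and then a quadratic matrix equation for $\hat X$ is linearized and combined
with a central limit theorem (CLT) for the sample
moments.\footnote{This outline of \cite{gle} is from memory; see also
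\cite[Section~2.1]{ais} for the formula and the consistency result. None of our
proofs depends on it.} More recent consistency proofs \cite{shk,ais}, which
cover more general models, rest on perturbation bounds for invariant subspaces.

Here we prove both parts of \cite[Theorem~8]{kt} directly from the definition
of the estimator. We keep two ingredients of the spectral argument, the
solution of the TLS problem by a principal subspace and the CLT, and we prove
both. The analysis of eigenvectors and the linearization become unnecessary.
Let $M$ be the sample moment matrix of $[A,B]$ minus the error covariance
matrix, and let $P$ project onto its leading eigenspaces. We express $\hat X$
through blocks of $PM$. The discarded eigenvalues of $M$ tend to zero, so $PM$
has the same limit as $M$, whatever the eigenvectors do. This leads to an exact
formula for $\hat X-X_0$, where $X_0$ is the true value, in which $P$ is just a
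bounded factor. The formula yields consistency first and the limit law next.

Section~\ref{s:2} contains the model and the exact formula, Section~\ref{s:3}
the limit theorems, and Section~\ref{s:4} a summary. All proofs are in the
Appendix. They use only the spectral theorem, the continuity of the ordered
eigenvalues of a symmetric matrix, Lindeberg's CLT, the Cram\'er--Wold device,
and Slutsky's lemma.

Vectors are columns, $\I_p$ is the $p\times p$ identity matrix, $\|\cdot\|$ is
the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We
write $\E$ for expectation and $\cov$ for a covariance matrix. Symmetric
matrices are compared in the positive semidefinite order. A bar denotes the
average over $i=1,\dots,m$, as in
$\overline{zz^\T}=m^{-1}\sum_{i=1}^m z_iz_i^\T$. Limits are taken as
$m\to\infty$.

\section{Model, estimator, and exact formula}\label{s:2}

\subsection{The TLS problem}

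The observed matrices $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$ have rows
$a_i^\T$ and $b_i^\T$, where
\begin{equation}\label{model}
a_i=a_{0i}+\tilde a_i,\qquad b_i=X_0^\T a_{0i}+\tilde b_i .
\end{equation}
Here $a_{01},a_{02},\dots$ are unknown nonrandom vectors, and
$X_0\in\R^{n\times d}$ is to be estimated. Put $z_i^\T=[a_i^\T,b_i^\T]$ and
$\tilde z_i^\T=[\tilde a_i^\T,\tilde b_i^\T]$. The basic assumptions are these.
\begin{enumerate}
\item[(i)] The errors $\tilde z_i$ are i.i.d.\ and centered, and
$\cov(\tilde z_1)=\sigma^2\I_{n+d}$ for an unknown $\sigma^2>0$.
\item[(ii)] $\E\|\tilde z_1\|^4<\infty$.
\item[(iii)] $\overline{a_0a_0^\T}$ converges to a nonsingular matrix $V_A$.
\end{enumerate}

\begin{defin}
The TLS estimator $\hat X$ is the $X$-component of a (measurably chosen)
solution $(X,\Delta A,\Delta B)$ of the problem
\begin{equation}\label{tls}
\|\Delta A\|_F^2+\|\Delta B\|_F^2\to\min,\qquad (A-\Delta A)X=B-\Delta B .
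\end{equation}
If the minimum is not attained, then $\hat X=\infty$.
\end{defin}

\subsection{A formula for the estimator}

For $X\in\R^{n\times d}$, set
\[
K_X=\begin{bmatrix}\I_n\\ X^\T\end{bmatrix},\qquad
Z_X=\begin{bmatrix}X\\ -\I_d\end{bmatrix},\qquad
J=[\I_n,\,0]\in\R^{n\times(n+d)} .
\]
The range $L_X$ of $K_X$ is the graph of the map $a\mapsto X^\T a$. Since
$K_X^\T Z_X=0$, its orthogonal complement is the range of $Z_X$, and the
orthogonal projector onto $L_X$ is
\begin{equation}\label{proj}
P_X=\I_{n+d}-Z_X(\I_d+X^\T X)^{-1}Z_X^\T .
\end{equation}
For $X=X_0$ we write $K_0$, $Z_0$, $P_0$.

Let $\lambda_1\ge\dots\ge\lambda_{n+d}$ be the eigenvalues of
\[
M=\overline{zz^\T}-\sigma^2\I_{n+d},
\]
with orthonormal eigenvectors $e_1,\dots,e_{n+d}$. If
$\lambda_n>\lambda_{n+1}$, let $P=\sum_{j\le n}e_je_j^\T$ be the spectral
projector for the first $n$ eigenvalues; otherwise put $P=0$. Split the first
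$n$ rows of $PM$ as
\[
JPM=[F,\,G],\qquad F\in\R^{n\times n},\quad G\in\R^{n\times d}.
\]
The following statement is deterministic.

\begin{lemma}\label{l:formula}
Suppose that $\lambda_n>\lambda_{n+1}$ and $F$ is nonsingular. Then
\eqref{tls} has a unique solution, $\hat X=F^{-1}G$, and $P=P_{\hat X}$.
Consequently,
\begin{equation}\label{exact}
\hat X-X_0=-F^{-1}JPMZ_0 .
\end{equation}
\end{lemma}

\begin{rem}
That the TLS solution corresponds to the principal subspace is classical
\cite{gvl,gle,vhv}. Matrices of the type $PM$ are also familiar, as estimators
of the moment matrix of the true values \cite{af}. What we exploit is the
choice of the rows of $JPM$, instead of $e_1,\dots,e_n$, as a basis of the
principal subspace. Subtracting the unknown $\sigma^2$ changes only this basis,
not the subspace or the estimator.
\end{rem}

\section{Main results}\label{s:3}

We use one of two further conditions.
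\begin{enumerate}
\item[(iv)] The averages $\overline{a_0}$ converge in $\R^n$.
\item[(v)] All third moments of $\tilde z_1$, mixed ones included, are zero.
This is the case if the law of $\tilde z_1$ is symmetric about the origin.
\end{enumerate}
The randomness in $M$ comes from the two averages
\[
R_m=\overline{a_0\tilde z^\T},\qquad
S_m=\overline{\tilde z\tilde z^\T}-\sigma^2\I_{n+d}.
\]

\begin{lemma}\label{l:clt}
Let {\rm(i)--(iii)} hold, together with {\rm(iv)} or {\rm(v)}. Then
$\sqrt m\,(R_m,S_m)\dto(R,S)$, where the pair $(R,S)$ is centered Gaussian, and
\begin{equation}\label{covR}
\cov(Ry)=\sigma^2\|y\|^2V_A,\qquad y\in\R^{n+d}.
\end{equation}
Under {\rm(v)}, $R$ and $S$ are independent.
\end{lemma}

Partition the limit matrices according to $\R^{n+d}=\R^n\times\R^d$:
\[
R=[\Gamma_1,\,\Gamma_2],\qquad
S=\begin{bmatrix}\Gamma_3&\Gamma_4\\ \Gamma_4^\T&\Gamma_5\end{bmatrix}.
\]
Thus, exactly as in \cite{kt}, $(\Gamma_1,\dots,\Gamma_5)$ is the limit in law
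of
\[
\frac1{\sqrt m}\sum_{i=1}^m\bigl(a_{0i}\tilde a_i^\T,\ a_{0i}\tilde b_i^\T,\
\tilde a_i\tilde a_i^\T-\sigma^2\I_n,\ \tilde a_i\tilde b_i^\T,\
\tilde b_i\tilde b_i^\T-\sigma^2\I_d\bigr).
\]
Define
\begin{equation}\label{Gamma}
\begin{aligned}
\Gamma(X)={}&\Gamma_1X-\Gamma_2+\Gamma_3X-\Gamma_4\\
&-X(\I_d+X^\T X)^{-1}
\bigl(X^\T\Gamma_3X-X^\T\Gamma_4-\Gamma_4^\T X+\Gamma_5\bigr).
\end{aligned}
\end{equation}

\begin{thm}\label{t:main}
Let {\rm(i)--(iii)} hold.
\begin{enumerate}
\item[\rm(a)] Under {\rm(iv)}, problem \eqref{tls} has a unique solution with
probability tending to one, and
\[
\sqrt m\,(\hat X-X_0)\dto X_\infty:=V_A^{-1}\Gamma(X_0).
\]
\item[\rm(b)] The same is true under {\rm(v)} in place of {\rm(iv)}. In this
case, for every $u\in\R^d$,
\begin{equation}\label{lower}
\cov(X_\infty u)\ge\sigma^2\bigl(\|u\|^2+\|X_0u\|^2\bigr)V_A^{-1}.
\end{equation}
In particular, $\cov(X_\infty u)$ is nonsingular whenever $u\ne0$.
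\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{t:main} contains \cite[Theorem~8]{kt}. That theorem assumes
symmetry in part~(b), and in both parts it also requires, for some $\delta>0$,
that $\E\|\tilde z_1\|^{4+2\delta}<\infty$ and
$m^{-1-\delta/2}\sum_{i\le m}\|a_{0i}\|^{2+\delta}\to0$. We claim no priority for
the weaker assumptions. Condition (v) is from \cite{kt2}, and, as we recall,
\cite{gle} already works with four moments.
\end{rem}

\begin{rem}
In \cite{kt}, nonsingularity is derived from the assertion (Lemma~7 there)
that symmetry makes all of $\Gamma_1,\dots,\Gamma_5$ independent. That assertion
is too strong. If $n=d=1$ and $\tilde z_1$ is uniform on the unit circle, then
$\Gamma_5=-\Gamma_3$, and both have variance $1/8$. Our proof needs only the
independence of $R$ and $S$, so the theorem itself stands.
\end{rem}

\section{Conclusion}\label{s:4}

The asymptotic normality of the multivariate TLS estimator follows from the
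algebraic identity \eqref{exact} and one application of Lindeberg's theorem. No
consistency theorem has to be supplied beforehand, since the identity gives
that as well. The limit appears as the sum of a part linear in the errors and a
part quadratic in them. When third moments vanish, the two are independent, and
the linear part alone makes the covariance structure nonsingular.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma~\ref{l:formula}}

Put $Y=F^{-1}G$, so that $K_Y^\T=F^{-1}JPM$. The symmetric matrices $P$ and $M$
commute, hence $K_Y=PMJ^\T(F^{-1})^\T$. Thus $L_Y$ lies in the range of $P$.
Both spaces have dimension $n$, and so $P=P_Y$.

The constraint in \eqref{tls} says that every corrected vector $z_i$ lies in
$L_X$. For fixed $X$, the unique best correction therefore replaces $z_i$ by
$P_Xz_i$, at the cost
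\[
\sum_{i=1}^m\|z_i-P_Xz_i\|^2=\sum_{i=1}^m\|z_i\|^2-mn\sigma^2-m\tr(P_XM).
\]
We maximize the trace by the usual argument for Ky Fan's principle \cite{fan}.
Take $t\in(\lambda_{n+1},\lambda_n)$. Since $\tr P=\tr P_X=n$,
\begin{align*}
\tr(P_YM)-\tr(P_XM)&=\tr\bigl((P-P_X)(M-t\I_{n+d})\bigr)\\
&=\sum_{j\le n}(\lambda_j-t)\bigl(1-\|P_Xe_j\|^2\bigr)
+\sum_{j>n}(t-\lambda_j)\|P_Xe_j\|^2 .
\end{align*}
All terms are nonnegative. If they all vanish, then $e_1,\dots,e_n\in L_X$, so
$L_X=L_Y$ and $X=Y$. Hence the solution is unique and $\hat X=Y$. Finally,
$JPMZ_0=FX_0-G=-F(\hat X-X_0)$. \qed

\subsection*{Proof of Lemma~\ref{l:clt}}

Any linear functional of $\sqrt m\,(R_m,S_m)$ has the form
$m^{-1/2}\sum_{i\le m}\xi_i$, where
\[
\xi_i=a_{0i}^\T H\tilde z_i+q_i,\qquad
q_i=\tilde z_i^\T Q\tilde z_i-\sigma^2\tr Q,
\]
and the constant matrices $H$ and $Q$ are the coefficients of $R_m$ and $S_m$.
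The $\xi_i$ are independent and centered. The variance of the functional is
\begin{equation}\label{var}
\sigma^2\tr\bigl(H^\T\,\overline{a_0a_0^\T}\,H\bigr)
+2\,\overline{a_0}^{\,\T}H\,\E(\tilde z_1q_1)+\E q_1^2 .
\end{equation}
The middle term converges under (iv) and is zero under (v). So, by (ii) and
(iii), \eqref{var} converges to a nonnegative quadratic form in $(H,Q)$.

We check Lindeberg's condition in the standard way for weighted i.i.d.\ sums
(cf.\ \cite{hs}). By the Cauchy--Schwarz inequality, $\xi_i^2\le c_i\eta_i$,
where $c_i=1+\|a_{0i}\|^2$, and the variables $\eta_i=\|H\tilde z_i\|^2+q_i^2$
are i.i.d.\ and integrable. The averages $\overline c$ converge by (iii). Hence
$c_m/m\to0$, and so $\rho_m:=\max_{i\le m}c_i/m\to0$. For every $\varepsilon>0$,
dominated convergence gives
\[
\frac1m\sum_{i=1}^m\E\bigl[\xi_i^2\,\mathbf 1\{\xi_i^2>\varepsilon m\}\bigr]
\le\overline c\,\E\bigl[\eta_1\mathbf 1\{\rho_m\eta_1>\varepsilon\}\bigr]\to0 .
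\]
By Lindeberg's CLT (or Chebyshev's inequality, if the limit variance is zero),
the functional tends in law to a centered normal variable whose variance is the
limit of \eqref{var}. The Cram\'er--Wold device gives the joint convergence.

The choice $H=vy^\T$, $Q=0$ shows that $v^\T Ry$ has variance
$\sigma^2\|y\|^2v^\T V_Av$ for all $v\in\R^n$, which is \eqref{covR}. Under (v)
there is no mixed term in \eqref{var}, so the jointly Gaussian matrices $R$ and
$S$ are uncorrelated and hence independent. \qed

\subsection*{Proof of Theorem~\ref{t:main}(a)}

By \eqref{model}, $z_i=K_0a_{0i}+\tilde z_i$, and so
\begin{equation}\label{M}
M=K_0\,\overline{a_0a_0^\T}\,K_0^\T+R_m^\T K_0^\T+K_0R_m+S_m .
\end{equation}
By (iii) and Lemma~\ref{l:clt}, $M\pto K_0V_AK_0^\T$, a positive semidefinite
matrix of rank $n$. Therefore, in probability, $\lambda_n$ tends to a positive
number and $\lambda_j\to0$ for $j>n$. With probability tending to one we thus
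have $\lambda_n>\lambda_{n+1}$, and then $\|M-PM\|=\max_{j>n}|\lambda_j|$.
Since $JK_0=\I_n$, it follows that
\[
F=JPMJ^\T\pto V_A .
\]
So Lemma~\ref{l:formula} applies with probability tending to one. On that
event, \eqref{exact}, \eqref{M}, and $K_0^\T Z_0=0$ give
\begin{equation}\label{key}
\sqrt m\,(\hat X-X_0)=-F^{-1}JP\cdot\sqrt m\,(K_0R_m+S_m)Z_0 .
\end{equation}

As $\|P\|\le1$, the right-hand side is bounded in probability. Hence
$\hat X\pto X_0$, and then $P=P_{\hat X}\pto P_0$ by \eqref{proj}. Now apply
Slutsky's lemma to \eqref{key} and use $JP_0K_0=JK_0=\I_n$:
\[
\sqrt m\,(\hat X-X_0)\dto-V_A^{-1}(RZ_0+JP_0SZ_0).
\]
The minus sign can be dropped, because the limit is centered Gaussian. By
\eqref{proj} and $JZ_0=X_0$,
\begin{equation}\label{split}
RZ_0+JP_0SZ_0=RZ_0+JSZ_0-X_0(\I_d+X_0^\T X_0)^{-1}Z_0^\T SZ_0=\Gamma(X_0),
\end{equation}
the last equality being \eqref{Gamma} in block form. \qed

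\subsection*{Proof of Theorem~\ref{t:main}(b)}

Condition (iv) entered the preceding proof only through Lemma~\ref{l:clt}, so
that proof is valid under (v) too. The two summands on the left of
\eqref{split} are now independent. Hence, by \eqref{covR},
\[
\cov(X_\infty u)\ge V_A^{-1}\cov(RZ_0u)\,V_A^{-1}
=\sigma^2\|Z_0u\|^2V_A^{-1}.
\]
Since $\|Z_0u\|^2=\|X_0u\|^2+\|u\|^2$, this is \eqref{lower}. \qed

\begin{thebibliography}{99}

\bibitem{ais} Aishima, K.: Strong consistency of an estimator by the truncated
singular value decomposition for an errors-in-variables regression model with
collinearity. arXiv:2311.17407 (2023)

\bibitem{af} Amemiya, Y., Fuller, W.A.: Estimation for the multivariate
errors-in-variables model with estimated error covariance matrix. Ann. Stat.
\textbf{12}(2), 497--509 (1984)

\bibitem{fan} Fan, K.: On a theorem of Weyl concerning eigenvalues of linear
transformations I. Proc. Natl. Acad. Sci. USA \textbf{35}, 652--655 (1949)

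\bibitem{gal} Gallo, P.P.: Properties of estimators in errors-in-variables
models. PhD thesis, University of North Carolina at Chapel Hill (1982)

\bibitem{gle} Gleser, L.J.: Estimation in a multivariate ``errors in
variables'' regression model: large sample results. Ann. Stat. \textbf{9}(1),
24--44 (1981)

\bibitem{gvl} Golub, G.H., Van Loan, C.F.: An analysis of the total least
squares problem. SIAM J. Numer. Anal. \textbf{17}(6), 883--893 (1980)

\bibitem{hs} H\'ajek, J., \v{S}id\'ak, Z.: Theory of Rank Tests. Academic
Press, New York (1967)

\bibitem{kt} Kukush, A., Tsaregorodtsev, Ya.: Asymptotic normality of total
least squares estimator in a multivariate errors-in-variables model $AX=B$.
Mod. Stoch. Theory Appl. \textbf{3}(1), 47--57 (2016). arXiv:1604.01591

\bibitem{kt2} Kukush, A., Tsaregorodtsev, Ya.: Goodness-of-fit test in a
multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl.
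\textbf{3} (2016). doi:10.15559/16-VMSTA67, arXiv:1608.05122

\bibitem{kvh} Kukush, A., Van Huffel, S.: Consistency of elementwise-weighted
total least squares estimator in a multivariate errors-in-variables model
$AX=B$. Metrika \textbf{59}(1), 75--97 (2004)

\bibitem{pes} Pe\v{s}ta, M.: Asymptotics for weakly dependent
errors-in-variables. Kybernetika \textbf{49}(5), 692--704 (2013)

\bibitem{shk} Shklyar, S.: Consistency of the total least squares estimator in
the linear errors-in-variables regression. Mod. Stoch. Theory Appl. \textbf{5}
(2018). arXiv:1810.09667

\bibitem{tsa} Tsaregorodtsev, Ya.V.: Asymptotic normality of element-wise
weighted total least squares estimator in a multivariate errors-in-variables
model. Theory Stoch. Process. \textbf{21}(2), 96--105 (2016). arXiv:1702.00842

\bibitem{vhv} Van Huffel, S., Vandewalle, J.: The Total Least Squares Problem.
SIAM, Philadelphia (1991)

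\end{thebibliography}
\end{document}
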